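# Understanding Lipschitz Truncation: The Sharp Constant and the Lusin Property in Wiener Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much of a function must be changed to make it Lipschitz. The classical answer has a constant that grows with the dimension, and the known infinite-dimensional results require more than an integrable gradient. We prove that, for every log-concave measure $\mu$ and every norm, a function $f$ agrees with a $\lambda$-Lipschitz function outside a set of measure at most $\lambda^{-1}\int\|\nabla f\|_*\,d\mu$. The constant $1$ is optimal in every dimension. We then show that the same bound holds for $W^{1,1}$ and $BV$ functions on Wiener space, which settles the endpoint of the Lusin–Lipschitz approximation problem there. Finally, we deduce that the perimeter of a set of finite perimeter in Wiener space is carried by countably many Lipschitz graphs. The proofs rest on the bounded lines that describe optimal Lipschitz discriminators in generative adversarial nets.

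## 1 Introduction

A Sobolev function on $\mathbb R^n$ coincides with a Lipschitz function outside a small set (Liu, 1977; Acerbi & Fusco, 1984). This fact, known as Lipschitz truncation, is a basic tool in the calculus of variations and geometric measure theory. Its usual proof depends on the dimension.

Ambrosio, Bruè & Trevisan (2018) established it for $W^{1,p}$ functions on Gaussian spaces when $p>1$, and Shaposhnikov (2021) reached gradients in $L\log L$. To our knowledge, the cases $W^{1,1}$ and $BV$ have remained open. These are the cases needed in geometry. Ambrosio, Miranda & Pallara (2010) covered the boundary of a set of finite perimeter in Wiener space by Sobolev graphs, leaving open whether Lipschitz graphs suffice.

In this paper, we answer both questions using an idea from the study of generative adversarial nets (GANs). Zhou et al. (2018) minimize a convex loss while penalizing the Lipschitz constant. They observe that each value of the minimizer $g$ is either pointwise optimal or held in place by another point through
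$$g(y)-g(x)=\lambda\|y-x\|, \tag{1}$$
where $\lambda$ is the Lipschitz constant of $g$. They call the resulting segment a *bounded line*. We show that the cost of truncation can be charged to bounded lines, and that this accounting does not involve the dimension.

In Section 2, we explain where the existing methods lose. In Section 3, we give the sharp finite-dimensional theorem. In Section 4, we extend it to infinite dimensions and obtain rectifiability.

**Table 1: Comparison of truncation theorems.**

| Method | Measure | Gradient | Constant |
|---|---|---|---|
| Maximal function | Lebesgue on $\mathbb R^n$ | $L^1$ or a measure | depends on $n$ |
| Semigroup (Ambrosio et al., 2018) | Gaussian | $L^p$, $p>1$ | depends on $p$ |
| Semigroup (Shaposhnikov, 2021) | Gaussian | $L\log L$ | independent of $n$ |
| Bounded lines (this paper) | log-concave | $L^1$ or a measure | $1$, optimal |

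## 2 The Cause of the Loss in Existing Methods

Let $\mu=e^{-V}dx$ on an open convex set $\Omega\subset\mathbb R^n$, with $V:\Omega\to\mathbb R$ convex. The mass of $\mu$ may be infinite. We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. The quantity to be estimated is
$$\delta_\lambda(f)=\inf\{\mu(f\ne g):\ g\text{ is }\lambda\text{-Lipschitz}\}.$$

### 2.1 Averages over balls depend on the dimension

The classical proof deletes the set where the Hardy–Littlewood maximal function of $\|\nabla f\|_*$ is large. It compares averages over overlapping balls and then uses a covering theorem. Both steps rely on doubling, which fails in Wiener space. Even for Lebesgue measure, the weak $(1,1)$ constant for cubes tends to infinity with $n$ (Aldaz, 2011).

### 2.2 Semigroup averages miss the endpoint

In Gaussian space, the Ornstein–Uhlenbeck semigroup can replace balls. One then combines a maximal inequality with a Riesz transform estimate. Neither is a strong estimate in $L^1$, so this argument needs extra integrability.

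## 3 A General Solution: Bounded Lines

### 3.1 The main result

**Theorem 1.** *Let $\mu$ be as above and let $\lambda>0$.*

*(a) For every $f\in W^{1,1}_{\rm loc}(\Omega)$ there is a $\lambda$-Lipschitz function $g$ such that*
$$\Phi(\lambda)\,\mu(f\neq g)\le\int\Phi(\|\nabla f\|_*)\,d\mu \tag{2}$$
*for every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$.*

*(b) For every $f\in BV_{\rm loc}(\Omega)$ there is a $\lambda$-Lipschitz function $g$ such that $\lambda\,\mu(f\ne g)\le\int_\Omega e^{-V}d\|Df\|_*$.*

Up to a null set, any truncation must change $f$ wherever $\|\nabla f\|_*>\lambda$. It usually must change much more, since a thin steep wall creates violations between points on either side of it. The theorem says that **Markov's bound for the set of large gradients already pays for all the necessary changes**.

It suffices to prove (2) in the form
$$\mu(f\ne g)\le\frac1{\lambda-\theta}\int(\|\nabla f\|_*-\theta)_+\,d\mu,\qquad 0\le\theta<\lambda. \tag{3}$$
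Indeed, if $\Phi(\lambda)>0$, a supporting line of $\Phi$ at $\lambda$ vanishes at some $\theta\in[0,\lambda)$. Hence $\Phi(r)\ge\Phi(\lambda)(r-\theta)_+/(\lambda-\theta)$.

The proof of Theorem 1 is in Appendix C. We first present its transport ingredient, and a short argument that gives (3) up to a factor $2$. In the rest of this section, $\mu$ is restricted to a convex body $K\subset\Omega$, and $x_t=(1-t)x+ty$.

### 3.2 Mass can move along optimal segments without compression

**Lemma 1.** *Let $\nu_0,\nu_1\le\mu$ be nonnegative measures of equal mass, and let $c:\mathbb R^n\to\mathbb R$ be convex. Some coupling $\pi$ of $\nu_0$ and $\nu_1$ that minimizes $\int c(y-x)\,d\pi$ satisfies*
$$(x_t)_\#\pi\le\mu\qquad\text{for all }t\in[0,1].$$

This is a standard form of displacement convexity (McCann, 1997), and we include a proof in Appendix A. It is the only place where log-concavity is used.

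### 3.3 The optimal Lipschitz fit is already a truncation

Consider the loss $|f(x)-g(x)|$. A value of $g$ is pointwise optimal exactly when it equals $f(x)$. The alternative of Zhou et al. therefore places the modified points on bounded lines, and Lemma 1 lets us measure them.

**Theorem 2.** *Let $f\in C^1(\mathbb R^n)$, and let $g$ minimize $\int_K|f-g|\,d\mu$ among $\lambda$-Lipschitz functions. Then (3) holds with its right side multiplied by $2$.*

*Proof.* Let $D$ be the minimum, and assume $D>0$. In $L^1(\mu)$, separate the $\lambda$-Lipschitz functions from the open ball of radius $D$ around $f$. This gives $s$ with $\|s\|_\infty=1$ and
$$\int su\,d\mu\le\int sf\,d\mu-D\qquad\text{for all $\lambda$-Lipschitz }u.$$
Taking $u=g$ shows that $s(f-g)=|f-g|$ a.e. and that $g$ maximizes the left side. Taking $u$ constant shows that $\int s\,d\mu=0$. Thus $\nu_0=s_-\mu$ and $\nu_1=s_+\mu$ have the same mass $m$, and $\mu(f\ne g)\le 2m$.

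Take $\pi$ from Lemma 1 with $c=\|\cdot\|$. By Kantorovich–Rubinstein duality, (1) holds for $\pi$-a.e. $(x,y)$. Also $s(x)<0<s(y)$, so $x\neq y$, $f(x)\le g(x)$ and $f(y)\ge g(y)$. Therefore
$$\lambda\le\frac{f(y)-f(x)}{\|y-x\|}\le\theta+\int_0^1(\|\nabla f(x_t)\|_*-\theta)_+\,dt.$$
Integration against $\pi$ gives $(\lambda-\theta)m\le\int(\|\nabla f\|_*-\theta)_+\,d\mu$. ∎

### 3.4 Lowering the Lipschitz constant gradually removes the factor 2

We outline the proof of the sharp bound. Suppose that a step function is $\lambda$-Lipschitz after a set $B$ is deleted, and that we want to lower the constant to $\lambda/(1+\varepsilon)$. To first order, only the bounded lines between surviving points obstruct this.

Lemma 1 shows that the obstruction can be removed by deleting about $\varepsilon$ times the measure swept out by these lines. After a small perturbation of the constraint, the lines are disjoint and lie in $B$. So $\mu(B)$ grows by a factor of at most about $1+\varepsilon$, and $\lambda\mu(B)$ essentially does not increase. For very large $\lambda$, this product is controlled by the total variation. Appendix C makes each step precise.

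## 4 Infinite-Dimensional Case: The Lusin Property and Rectifiability

Let $X=\mathbb R^{\mathbb N}$ and $H=\ell^2$. Let $\mu$ be a Borel probability measure on $X$ whose finite-dimensional marginals have log-concave densities. The main example is the product $\gamma$ of standard Gaussians. Every abstract Wiener space reduces to this example by taking coordinates along an orthonormal basis of its Cameron–Martin space.

A function $g$ is *$\lambda$-Lipschitz along $H$* if $|g(x+h)-g(x)|\le\lambda|h|$ for all $x\in X$ and $h\in H$. A *cylindrical* function is a $C^1_b$ function of finitely many coordinates. We write $f\in W^{1,p}$ if there are cylindrical $f_j\to f$ in $L^p$ whose gradients converge in $L^p(\mu;H)$, and we denote their limit by $\nabla f$. We write $f\in BV$ if
$$\mathrm{TV}(f)=\inf\Big\{\liminf_j\int|\nabla f_j|\,d\mu:\ f_j\text{ cylindrical},\ f_j\to f\text{ in }L^1\Big\}<\infty .$$
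For $\gamma$, these are the usual spaces (Fukushima & Hino, 2001; Ambrosio, Miranda, Maniglia & Pallara, 2010).

**Theorem 3.** *Let $f\in BV$ be a Borel function.*

*(a) For every $\lambda>0$ there is a Borel function $g_\lambda$, $\lambda$-Lipschitz along $H$, with $\mu(f\ne g_\lambda)\le\mathrm{TV}(f)/\lambda$.*

*(b) If $f\in W^{1,1}$, the same function satisfies $\Phi(\lambda)\mu(f\ne g_\lambda)\le\int\Phi(|\nabla f|)\,d\mu$ for every $\Phi$ as in Theorem 1.*

*(c) There is a Borel function $G:X\to[0,\infty]$ such that*
$$|f(x+h)-f(x)|\le|h|\max\{G(x),G(x+h)\}\qquad(x\in X,\ 0\ne h\in H)$$
*and $\mu(G>t)\le4\,\mathrm{TV}(f)/t$ for all $t>0$. If $f\in W^{1,p}$ with $1<p<\infty$, then also $\|G\|_p\le4(1-2^{1-p})^{-1/p}\|\nabla f\|_p$.*

Part (a) is the endpoint Lusin property. Part (c) gives a substitute for the maximal function of the gradient, including its weak $(1,1)$ bound. The proof is in Appendix D.

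A Borel set $E$ has finite perimeter in $(X,\gamma)$ if $1_E\in BV$. Its derivative $D1_E$ is then a finite $H$-valued measure, and $|D1_E|$ is its perimeter measure.

**Theorem 4.** *If $E$ has finite perimeter in $(X,\gamma)$, then $|D1_E|$ is concentrated on countably many graphs*
$$\{x:\ x_k=g((x_i)_{i\ne k})\},$$
*where $k\in\mathbb N$ and $g$ is Borel and Lipschitz along $H$.*

This is De Giorgi's rectifiability theorem, in its Lipschitz form, for Wiener space. The proof is in Appendix E.

## 5 Extended Discussions

### 5.1 The constant cannot be improved

Let $\mu$ be any probability measure as in Section 2, and let $f$ be linear with $\|\nabla f\|_*=\lambda+\varepsilon$. On each line in a steepest direction of $f$, a $\lambda$-Lipschitz function meets $f$ at most once. Thus $\delta_\lambda(f)=1$, while the right side of (2) tends to $\Phi(\lambda)$ as $\varepsilon\to0$. The function $(\lambda+\varepsilon)x_1$ gives the same conclusion in Wiener space.

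### 5.2 The relation between gradient penalties and Lipschitz continuity

Zhou et al. (2018) point out that an averaged gradient penalty does not enforce a Lipschitz bound. Theorem 1 measures the gap. If the one-sided penalty $\mathbb E_\mu(|\nabla f|-1)_+^2$ equals $P$, then $f$ agrees with a $(1+\varepsilon)$-Lipschitz function with probability at least $1-P/\varepsilon^2$, in any dimension.

Some assumption on $\mu$ is necessary. If $\mu$ is supported on two separated balls, $f$ can take very different constant values on them at no penalty.

## 6 Conclusion

We have shown that Lipschitz truncation under a log-concave measure obeys Markov's inequality with no extra constant. This gives the Lusin property for $W^{1,1}$ and $BV$ functions in Wiener space, and Lipschitz rectifiability of its sets of finite perimeter.

**Remark 1:** The truncation in Theorem 2 solves a convex problem. The sharp truncation is obtained by compactness, and we claim no efficient way to compute it.

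**Remark 2:** Ambrosio et al. (2018) also treat $W^{1,2}$ on $\mathrm{RCD}(K,\infty)$ spaces. Our proof uses the linear structure and does not give the endpoint in that generality.

## 7 Related Work

The closest results are those of Ambrosio, Bruè & Trevisan (2018) and Shaposhnikov (2021). Theorem 3 removes their extra integrability assumptions in Gaussian space. Pointwise inequalities as in its part (c) define the Sobolev spaces of Hajłasz (1996). Theorem 4 strengthens the Sobolev rectifiability of Ambrosio, Miranda & Pallara (2010). Its slicing argument is standard, and the new input is Theorem 3.

We take from Zhou et al. (2018) the alternative between pointwise optimality and bounded lines under a convex loss, and the use of the Lipschitz constant as a variable to be lowered. For a linear loss, bounded lines are the transport rays of Evans & Gangbo (1999), which also underlie the localization method of Klartag (2017). Displacement convexity for general convex costs appears in Cordero-Erausquin, Gangbo & Houdré (2004). Selecting a plan for the distance cost by strictly convex approximation, so as to retain density bounds, follows Santambrogio (2009).

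The duality between deleting points and matching violated pairs, used in Appendix C.1, is familiar from property testing (Fischer et al., 2002) and adversarial classification (Bhagoji, Cullina & Mittal, 2019).

## Appendix A: Proof of Lemma 1

We use the following form of the area formula (Ambrosio, Gigli & Savaré, 2008, Lemma 5.5.3). Suppose $S$ is injective and approximately differentiable on a set carrying $r\,dx$. Then $S_\#(r\,dx)$ is absolutely continuous if and only if $\det DS\ne0$ holds $r\,dx$-a.e. In that case its density at $S(x)$ is $r(x)/|\det DS(x)|$.

Assume first that $c$ is smooth and uniformly convex, and let $\pi$ be optimal. Kantorovich duality gives a continuous $v$ such that, for $\pi$-a.e. $(x,y)$, the point $y$ attains
$$u(x)=\max_{z\in K}\,[v(z)-c(z-x)].$$
The function $u$ is locally semiconvex, hence twice differentiable a.e. by Alexandrov's theorem. At such points,
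$$\nabla u(x)=\nabla c(y-x),\qquad \nabla^2u(x)+Q\succeq0,\qquad\text{where }Q=\nabla^2c(y-x).$$
So $y=T(x)=x+(\nabla c)^{-1}(\nabla u(x))$, and $DT=Q^{-1}(Q+\nabla^2u)$ has nonnegative real eigenvalues. Exchanging the roles of the marginals shows that $T$ is injective on a set carrying $\nu_0$.

For $0<t<1$, the map $T_t=(1-t)\,\mathrm{id}+tT$ is injective there as well. To see this, suppose $T_t(x)=T_t(x')$, and put $w=T(x)-x$ and $w'=T(x')-x'$. The definition of $u$ gives
$$c(w)+c(w')\le c(T(x')-x)+c(T(x)-x')=c(tw+(1-t)w')+c(tw'+(1-t)w).$$
Strict convexity forces $w=w'$, and hence $x=x'$.

The inequality $1-t+ta\ge a^t$, applied to the eigenvalues, gives $\det DT_t\ge(\det DT)^t$. By the area formula, $(T_t)_\#\nu_0$ has a density $r_t$, and for $\nu_0$-a.e. $x$,
$$r_t(T_tx)\le r_0(x)^{1-t}r_1(Tx)^t\le e^{-(1-t)V(x)-tV(Tx)}\le e^{-V(T_tx)}.$$
This proves the claim for such $c$.

For general $c$, mollify and add $\varepsilon|\cdot|^2$. The resulting costs converge uniformly on $K-K$. Any weak limit of their optimal couplings is optimal for $c$. It inherits the bound, as one sees by testing against nonnegative continuous functions. ∎

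## Appendix B: Truncations Survive Limits

Bounded families of functions that are $\lambda$-Lipschitz along $H$ need not be compact in measure. We therefore pass to the limit with order statistics.

**Lemma 2.** *Let $(Y,\mu)$ be a $\sigma$-finite measure space, and let $d:Y\times Y\to[0,\infty]$ be symmetric. Define $\delta_\lambda$ using measurable real functions that are $\lambda$-Lipschitz for $d$. If $f_j\to f$ a.e., then some such function $g$ satisfies*
$$\mu(f\ne g)\le\liminf_j\delta_\lambda(f_j).$$
*In particular, the infimum defining $\delta_\lambda(f)$ is attained.*

*Proof.* Assume the lower limit $\delta$ is finite. Pass to a subsequence and choose $\lambda$-Lipschitz $g_j$ with $\mu(f_j\ne g_j)\to\delta$.

The indicators of $\{g_j>f_j\}$ and $\{g_j<f_j\}$ are bounded in $L^2$. By the Banach–Saks theorem, after passing to a further subsequence, their averages over $j\le J$ converge in $L^2$ to functions $a^+$ and $a^-$. Restrict $J$ to a sequence along which the convergence holds a.e. Fatou's lemma gives $\int(a^++a^-)\,d\mu\le\delta$.

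For $q\in(0,1)$, let $g^q(x)$ be the upper limit of the $\lceil qJ\rceil$-th smallest of $g_1(x),\dots,g_J(x)$. Each order statistic is $\lambda$-Lipschitz. So at two points at finite distance, the values of $g^q$ are either both infinite, or both finite and within the Lipschitz bound. Replacing infinite values by $0$ makes $g^q$ a real $\lambda$-Lipschitz function.

Let $x$ be a point where all the above limits hold and $a^-(x)<q<1-a^+(x)$. For each $\varepsilon>0$, the proportion of the $g_j(x)$ below $f(x)-\varepsilon$ has upper limit less than $q$. The proportion above $f(x)+\varepsilon$ has upper limit less than $1-q$. Hence $g^q(x)=f(x)$. Finally,
$$\int_0^1\mu\big(\{a^-\ge q\}\cup\{a^+\ge1-q\}\big)\,dq\le\int(a^++a^-)\,d\mu\le\delta,$$
so some $q$ works. ∎

## Appendix C: Proof of Theorem 1

Until C.5, $\mu$ is restricted to a convex body $K$.

We need asymmetric norms. A *gauge* $\varrho$ is a finite, convex, positively homogeneous function that is positive away from $0$. Its dual is $\varrho^\circ(p)=\max\{p\cdot w:\varrho(w)\le1\}$, and $\varrho^{\circ\circ}=\varrho$. We call $\varrho$ *strict* if, for nonzero $v,w$, the equality $\varrho(v+w)=\varrho(v)+\varrho(w)$ forces $w$ to be a positive multiple of $v$. We put
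$$\varrho(A,A')=\inf\{\varrho(y-x):x\in A,\ y\in A'\}.$$

We will also use the following compactness fact. Every sequence of compact sets $Z^k\subset K$ has a subsequence with a Hausdorff limit $Z$, possibly empty, and along it $\mu(K\setminus Z)\le\liminf\mu(K\setminus Z^k)$.

Throughout, $0<\eta<1/2$ and $\kappa=1/(1-2\eta)$.

### C.1 Separating two sets

**Lemma 3.** *Let $A,A'\subset K$ be compact with $\varrho(A,A')\ge h>0$, and let*
$$R=\{x_t:\ x\in A,\ y\in A',\ \varrho(y-x)=h,\ \eta\le t\le1-\eta\}.$$
*As $\varepsilon\downarrow0$, there are compact sets $A_\varepsilon\subset A$ and $A'_\varepsilon\subset A'$ with $\varrho(A_\varepsilon,A'_\varepsilon)\ge(1+\varepsilon)h$ and*
$$\mu(A\setminus A_\varepsilon)+\mu(A'\setminus A'_\varepsilon)\le\kappa\varepsilon\mu(R)+o(\varepsilon).$$

*Proof.* Partition $A$ and $A'$ into finitely many Borel cells of $\varrho$-diameter at most $\varepsilon^2h$. Join a cell of $A$ to a cell of $A'$ if they contain points $x,y$, respectively, with $\varrho(y-x)<(1+\varepsilon)h$. The max-flow min-cut theorem gives a number $m$, together with:

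- a family of cells of total measure $m$ that meets every edge;
- nonnegative edge weights of total $m$, whose sum at each cell is at most the measure of that cell.

Delete the cells of this family and take closures. This gives the required separation at a cost of at most $m$.

To bound $m$, spread each positive edge weight according to the product of the normalized restrictions of $\mu$ to its two cells. We obtain a coupling of measures $\nu_0\le\mu|_A$ and $\nu_1\le\mu|_{A'}$ of mass $m$, on which
$$\varrho(y-x)\le h':=(1+\varepsilon+2\varepsilon^2)h.$$
Apply Lemma 1 with $c=(\varrho-h')_+$, whose optimal cost is zero. It shows that $m\le\mu(S_t)$ for every $t$, where
$$S_t=\{x_t:\ x\in A,\ y\in A',\ \varrho(y-x)\le h'\}.$$

Suppose $z\in S_t\cap S_{t'}$ with $t<t'$, coming from pairs $(x,y)$ and $(x',y')$. Then
$$h\le\varrho(y'-x)\le\varrho(z-x)+\varrho(y'-z)\le(t+1-t')h',$$
so $t'-t\le1-h/h'$. By Fubini's theorem,
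$$(1-2\eta)m\le\int_\eta^{1-\eta}\mu(S_t)\,dt\le\Big(1-\frac h{h'}\Big)\,\mu\Big(\bigcup_{\eta\le t\le1-\eta}S_t\Big).$$
As $\varepsilon\downarrow0$, the union decreases to $R$ by compactness, and $1-h/h'=\varepsilon+O(\varepsilon^2)$. ∎

### C.2 Separating many sets

Let $A_i\subset K$ be compact sets indexed by finitely many integers. A family of compact sets $Z_i\subset A_i$ is *$h$-separated* if
$$\varrho(Z_i,Z_j)\ge h(j-i+\eta)\qquad\text{for all }i\ne j. \tag{4}$$
For $j<i$ the condition is automatic. Let $b(h)$ be the infimum of $\mu(K\setminus\bigcup_iZ_i)$ over such families.

**Lemma 4.** *If $\varrho$ is strict, then $h^{-\kappa}b(h)$ is nonincreasing on $(0,\infty)$.*

*Proof.* The function $b$ is nondecreasing. By the compactness fact, its infimum is attained and $b$ is left-continuous.

Fix an optimal family at $h$, and let $Z=\bigcup_i Z_i$. For $i<j$, call $[x,y]$ a *bounded line of type $(i,j)$* if $x\in Z_i$, $y\in Z_j$ and $\varrho(y-x)=h(j-i+\eta)$. Let $R_{ij}$ consist of the points $x_t$ on these lines with $\eta\le t\le1-\eta$.

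(i) *The interior of a bounded line avoids $Z$.* Suppose an interior point $z$ lies in $Z_k$. If $k\in\{i,j\}$, a proper subsegment violates (4). Otherwise (4) gives
$$\varrho(y-x)=\varrho(z-x)+\varrho(y-z)\ge h(j-i+2\eta),$$
which is also a contradiction.

(ii) *The sets $R_{ij}$ are pairwise disjoint.* Suppose $z\in R_{ij}\cap R_{kl}$, on bounded lines $[x,y]$ and $[x',y']$. Adding their lengths gives
$$[\varrho(z-x)+\varrho(y'-z)]+[\varrho(z-x')+\varrho(y-z)]=h(l-i+\eta)+h(j-k+\eta).$$
If $l>i$, the first bracket is at least $\varrho(y'-x)\ge h(l-i+\eta)$. If $l\le i$, it is at least $2\eta h$, which strictly exceeds $h(l-i+\eta)$. The same reasoning applies to the second bracket.

Hence $l>i$ and $\varrho(z-x)+\varrho(y'-z)=\varrho(y'-x)$. By strictness, the two segments lie on the same oriented line. They share an interior point, and by (i) neither contains an endpoint of the other in its interior. So they coincide. Since the $Z_i$ are disjoint, $(i,j)=(k,l)$.

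(iii) By (i) and (ii), $\sum_{i<j}\mu(R_{ij})\le\mu(K\setminus Z)=b(h)$. Apply Lemma 3 to each pair $(Z_i,Z_j)$, with $h(j-i+\eta)$ in place of $h$, and perform all the deletions. We obtain
$$b((1+\varepsilon)h)\le(1+\kappa\varepsilon)b(h)+o(\varepsilon).$$
Thus $h^{-\kappa}b(h)$ is continuous, and its upper right derivative is nonpositive everywhere. It is therefore nonincreasing. ∎

### C.3 Truncating a smooth function

**Lemma 5.** *For every gauge $\varrho$ and every $f\in C^1(\mathbb R^n)$, there is a compact set $Z\subset K$ with*
$$f(y)-f(x)\le\varrho(y-x)\quad(x,y\in Z),\qquad\mu(K\setminus Z)\le\int_K\varrho^\circ(\nabla f)\,d\mu.$$

*Proof.* The gauges $\varrho+\varepsilon|\cdot|$ are strict and have smaller duals. By the compactness fact, we may therefore assume that $\varrho$ is strict.

Fix $\tau>0$. Put $M=1+\max_K\varrho^\circ(\nabla f)$, and take $0<h_0\le\tau/(3M)$ and $r=(1+\eta)h_0$. Define $f^r(x)=\max_{\varrho(w)\le r}f(x+w)$. Since $f$ is $C^1$,
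$$f^r-f\le r\big(\varrho^\circ(\nabla f)+\omega(h_0)\big)\quad\text{on }K,$$
where $\omega$ is independent of $\eta$ and tends to $0$ with $h_0$.

For $a\in[0,\tau)$, set
$$A_i=\{x\in K:\ a+i\tau\le f(x)\le a+(i+1)\tau\}.$$
The closures of the sets $\{x\in A_i:f^r(x)<a+(i+1)\tau\}$ form an $h_0$-separated family. For $j=i+1$, this follows from the definition of $f^r$. For $j\ge i+2$, it follows from
$$\varrho(A_i,A_j)\ge(j-i-1)\tau/M\ge h_0(j-i+\eta).$$

A point $x$ is missed by this family only if $a+\tau\mathbb Z$ meets $(f(x),f^r(x)]$. For uniformly random $a$, this has probability at most $(f^r(x)-f(x))/\tau$. So for some $a$,
$$b(h_0)\le\frac{(1+\eta)h_0}{\tau}\int_K\big(\varrho^\circ(\nabla f)+\omega(h_0)\big)\,d\mu.$$
Lemma 4 now gives
$$b(\tau)\le(1+\eta)\Big(\frac\tau{h_0}\Big)^{\kappa-1}\int_K\big(\varrho^\circ(\nabla f)+\omega(h_0)\big)\,d\mu .$$
Choose first $h_0$ and then $\eta$ so small that $b(\tau)\le\int_K\varrho^\circ(\nabla f)\,d\mu+\tau$.

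Take an optimal $\tau$-separated family. For $x\in Z_i$ and $y\in Z_j$,
$$f(y)-f(x)\le(j-i+1)\tau\le\varrho(y-x)+\tau.$$
A Hausdorff limit of the sets $\bigcup_i Z_i$ as $\tau\to0$ has the required properties. ∎

### C.4 Adding a threshold by adding a dimension

Let $f\in C^1(\mathbb R^n)$ and $0\le\theta<\lambda$. On $\mathbb R^n\times\mathbb R$, define the gauges
$$N(p,p')=\frac{(\|p\|_*-\theta p')_+}{\lambda-\theta}+\varepsilon|(p,p')|,\qquad\varrho=N^\circ.$$
If $N(p,p')\le1$, then $p\cdot w-\theta p'\|w\|\le(\lambda-\theta)\|w\|$. Hence
$$\varrho(w,-\theta\|w\|)\le(\lambda-\theta)\|w\|. \tag{5}$$

Apply Lemma 5 to $F(x,u)=f(x)+u$ on $K\times[0,L]$, with the log-concave measure $\mu\otimes du/L$. The complement of the resulting set $Z$ has measure at most
$$I_\varepsilon=\int_KN(\nabla f,1)\,d\mu.$$
We claim that $\delta_\lambda(f)\le I_\varepsilon+\beta\mu(K)$, where $\beta=\theta\operatorname{diam}(K)/L$ and the diameter is measured in $\|\cdot\|$.

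If $Z$ is empty, then $\mu(K)\le I_\varepsilon$ and the claim holds. Otherwise put $\tilde F(v)=\min_{z\in Z}[F(z)+\varrho(v-z)]$. This function equals $F$ on $Z$ and satisfies $\tilde F(v')-\tilde F(v)\le\varrho(v'-v)$.

Let $a^+(x)$ and $a^-(x)$ be the proportions of $u\in[0,L]$ for which $\tilde F(x,u)>F(x,u)$ and $\tilde F(x,u)<F(x,u)$, respectively. Then $\int(a^++a^-)\,d\mu\le I_\varepsilon$. Define
$$Y_q=\{x\in K:\ a^-(x)+\beta<q<1-a^+(x)\}.$$
Averaging over $q\in(0,1)$ gives a value of $q$ with $\mu(K\setminus Y_q)\le I_\varepsilon+\beta\mu(K)$.

Let $x,y\in Y_q$ and put $\sigma=\theta\|y-x\|\le\beta L$. Since $a^+(x)+a^-(y)+\beta<1$, some $u\in[\sigma,L]$ satisfies both
$$\tilde F(x,u)\le F(x,u)\qquad\text{and}\qquad\tilde F(y,u-\sigma)\ge F(y,u-\sigma).$$
By (5),
$$f(y)-f(x)-\sigma\le\tilde F(y,u-\sigma)-\tilde F(x,u)\le(\lambda-\theta)\|y-x\|.$$
So $f$ is $\lambda$-Lipschitz on $Y_q$, and McShane's extension proves the claim. Letting $L\to\infty$ and $\varepsilon\to0$ gives, for the measure $\mu|_K$,
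$$\delta_\lambda(f)\le\frac1{\lambda-\theta}\int_K(\|\nabla f\|_*-\theta)_+\,d\mu. \tag{6}$$

### C.5 Removing smoothness and compactness

Let $f\in W^{1,1}_{\rm loc}(\Omega)$. Cut $f$ off outside a neighborhood of $K$ and mollify. This gives $f_j\in C^1(\mathbb R^n)$ converging to $f$ a.e. on $K$, with $\nabla f_j\to\nabla f$ in $L^1(K)$. Since $e^{-V}$ is bounded on $K$, Lemma 2 extends (6) to $f$.

If $f\in BV_{\rm loc}(\Omega)$, continuity of $V$ gives
$$\limsup_j\int_K\|\nabla f_j\|_*\,d\mu\le\int_\Omega e^{-V}d\|Df\|_*,$$
and the same argument applies with $\theta=0$.

Now exhaust $\Omega$ by convex bodies $K_j$, and let $g_j$ be an optimal truncation for $\mu|_{K_j}$. The functions equal to $f$ on $K_j$ and to $g_j$ elsewhere converge pointwise to $f$. Lemma 2 transfers the bounds to $\Omega$. A function $g$ attaining $\delta_\lambda(f)$ then satisfies (3) for all $\theta$ at once in case (a), and the stated bound in case (b). ∎

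## Appendix D: Proof of Theorem 3

Use Lemma 2 with $d(x,y)=|x-y|$ if $x-y\in H$, and $d(x,y)=\infty$ otherwise. Let $g_\lambda$ attain $\delta_\lambda(f)$.

(a), (b) A $\lambda$-Lipschitz function of finitely many coordinates is $\lambda$-Lipschitz along $H$. So Theorem 1, applied to a marginal of $\mu$, gives
$$(\lambda-\theta)\,\delta_\lambda(f_j)\le\int(|\nabla f_j|-\theta)_+\,d\mu$$
for every cylindrical $f_j$. Take an approximating sequence from the definition of $BV$ or $W^{1,1}$, pass to an a.e. convergent subsequence, and apply Lemma 2. With $\theta=0$, this gives (a). For $f\in W^{1,1}$ it gives (3) for every $\theta$, and hence (b).

(c) For $j\in\mathbb Z$, put $B_j=\{f\ne g_{2^j}\}$ and
$$G(x)=\inf\{2^k:\ k\in\mathbb Z,\ x\notin B_j\text{ for all }j\ge k\}.$$
On $\{G\le2^k\}$ we have $f=g_{2^k}$, which proves the pointwise inequality. If $2^k\le t<2^{k+1}$, then
$$\mu(G>t)\le\sum_{j\ge k}2^{-j}\,\mathrm{TV}(f)\le4\,\mathrm{TV}(f)/t.$$
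Finally, $G^p\le\sum_j2^{(j+1)p}1_{B_j}$. Using (3) with $\lambda=2^j$ and $\theta=2^{j-1}$, and writing $i=j-1$, we get
$$\int G^p\,d\mu\le4^p\int|\nabla f|\sum_{i:\,2^i<|\nabla f|}2^{i(p-1)}\,d\mu\le\frac{4^p}{1-2^{1-p}}\int|\nabla f|^p\,d\mu.\qquad∎$$

## Appendix E: Proof of Theorem 4

Fix $k$ and write $x=(t,y)$, where $t=x_k$. Then $\gamma=\phi(t)\,dt\otimes\gamma'$, with $\phi$ the standard Gaussian density.

We use the slicing theorem of Ambrosio, Miranda, Maniglia & Pallara (2010). For $\gamma'$-a.e. $y$, the function $1_E(\cdot,y)$ has locally bounded variation, and hence a locally finite jump set $J_y$. Moreover, the $k$-th component of $D1_E$ satisfies
$$|D_k1_E|(S)=\int\sum_{t\in J_y}1_S(t,y)\,\phi(t)\,d\gamma'(y) \tag{7}$$
for every Borel set $S$.

For rationals $a<b$, put $u_{ab}(y)=\int_a^b1_E(t,y)\,dt$. Choose cylindrical $f_j\to1_E$ in $L^1(\gamma)$ with $\sup_j\int|\nabla f_j|\,d\gamma<\infty$. The cylindrical functions $u_j=\int_a^bf_j(t,\cdot)\,dt$ converge to $u_{ab}$ in $L^1(\gamma')$, and
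$$\int|\nabla u_j|\,d\gamma'\le\frac1{\min_{[a,b]}\phi}\int|\nabla f_j|\,d\gamma .$$
Thus $u_{ab}\in BV(\gamma')$. Apply Theorem 3(a) with $\lambda=m\in\mathbb N$ to obtain Borel functions $g_{abm}$ that are Lipschitz along $H$. Outside a single $\gamma'$-null set of $y$, each value $u_{ab}(y)$ equals $g_{abm}(y)$ for some $m$.

Every $t\in J_y$ is the only jump in some rational interval $(a,b)$. So either $t=a+u_{ab}(y)$ or $t=b-u_{ab}(y)$. By (7), $|D_k1_E|$ is concentrated on the countably many graphs
$$t=a+g_{abm}(y),\qquad t=b-g_{abm}(y).$$
Take the union of these graphs over all $k$. Every component of $D1_E$ vanishes on every Borel subset of its complement. Hence $|D1_E|$ vanishes on that complement. ∎
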